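\documentclass[pmlr]{jmlr}
\usepackage{amsmath,amssymb}

\newcommand{\Con}[1]{{\normalfont\textsc{Con#1}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\DFA}{\mathrm{DFA}}
\newcommand{\Moore}{\mathrm{Moore}}
\newcommand{\Mealy}{\mathrm{Mealy}}
\newcommand{\bx}{\mathbf{x}}

\theorembodyfont{\upshape}
\newtheorem{problem}{Problem}
\newtheorem{exmpl}{Example}

\jmlrproceedings{}{}
\jmlrpages{}

\title[Learning FSMs from a single run with prescribed input or output]{Learning deterministic finite-state machines from a single run is NP-complete even when the input or the output is prescribed}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
Finding a smallest deterministic finite automaton that fits a labeling of all prefixes of one binary string is known to be NP-hard.
An instance has two parts, the string and the labels, and the known reductions design both.
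We show that either part may be prescribed in advance.
First, the decision problem is NP-complete when the whole string is the only positive example.
Second, it is NP-complete when the string must be a prefix of any fixed, efficiently computable infinite word that is cube-free, or is nonperiodic and polynomially recurrent.
The Thue--Morse and Fibonacci words are examples.
For linearly recurrent words we obtain a dichotomy: unless $\mathrm{P}=\mathrm{NP}$, the optimum can be approximated within every ratio greater than one if and only if the word is periodic.
All the results also hold for Moore and Mealy machines with binary inputs and outputs.
\end{abstract}

\section{Introduction}

A basic task in grammatical inference is to find a smallest deterministic finite automaton (DFA) that agrees with given positive and negative examples.
Its NP-hardness goes back to \citet{Gold78} and \citet{Angluin78}.
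\citet{PittW93} ruled out approximation within any polynomial of the optimum, and \citet{ChalermsookLN14} ruled out the ratio $n^{1-\epsilon}$ for samples of size $n$, both assuming $\mathrm{P}\ne\mathrm{NP}$.

Later work has asked how far the sample can be restricted before the hardness disappears.
\citet{Zhang20} proved hardness for prefix-closed samples, and \citet{Ueno13} for samples made of selected prefixes of one string.
For transducers, \citet{SekiW16} showed that it is NP-hard to find a smallest Mealy machine mapping one given string to another, and \citet{HamzaK17} proved a single-example result for functional nondeterministic Mealy machines.
The work closest to ours is that of \citet{DumitruYS26}.
They proved NP-completeness for DFAs, Moore machines and Mealy machines when the sample labels every prefix of one binary string, that is, when it records one run.

In these reductions, both the input and the output of the run are tailored to the instance being encoded.
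This leaves two hopes for tractability.
One is that the problem is easy when the output is very simple, for example when a system stays silent until a single alarm ends the observation.
The other is that it is easy for a suitable input.
In black-box testing the input is chosen by the experimenter, who could avoid the strings produced by reductions and always use one standard test sequence.

In this paper, we strengthen the theorem of \citet{DumitruYS26} in both respects.
Section~\ref{sec:one} shows NP-completeness when the string is positive and all its proper prefixes are negative.
The number of positive examples cannot be lowered further, since one state suffices when there is none.
Section~\ref{sec:prescribed} gives a reduction that has no control over the string at all.
It is handed a formula and an \emph{arbitrary} cube-free binary string of sufficient polynomial length, and it encodes the formula in the labels alone.
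It works equally for the prefixes of any nonperiodic word whose recurrence function is polynomially bounded.
Thus the problem is NP-complete on the prefixes of the Thue--Morse word, of the Fibonacci word, or of the Kolakoski word, although each of these supplies just one input of each length.

We also determine which linearly recurrent inputs permit arbitrarily good approximation.
This class includes all fixed points of primitive substitutions.
For each efficiently computable nonperiodic word in the class, some constant ratio greater than one is NP-hard to achieve.
For each periodic word, every ratio greater than one is achievable in polynomial time (Section~\ref{sec:periodic}).
\citet{DumitruYS26} asked about polynomial ratios for unrestricted single runs.
That is a different question, which we do not address.

\section{Preliminaries}

Let $[i,j]$ be the set of integers from $i$ to $j$.
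Both input letters and labels are taken from $\{0,1\}$, where the label $1$ means positive.
For a string $x=x_1\cdots x_n$, the strings $x[i..j]=x_i\cdots x_j$ are its \emph{factors}.
The string has \emph{period} $\pi\ge1$ if $x_i=x_{i+\pi}$ whenever both letters exist.
It is \emph{cube-free} if it has no factor $uuu$ with $u$ nonempty.

A \emph{run} is a pair $(x,y)$ with $x=x_1\cdots x_n$ and $y=y_0y_1\cdots y_n$.
The \emph{position} $i\in[0,n]$ stands for the prefix $x[1..i]$.
Its \emph{label} is $y_i$, and its \emph{next letter} is $x_{i+1}$ if $i<n$.
All our machines are deterministic, with transition function $\delta$, extended to strings as $\delta^*$.
A DFA is \emph{consistent} with the run if, for all $i\in[0,n]$, it accepts $x[1..i]$ exactly when $y_i=1$.
A \emph{Moore machine} has outputs on states, and is consistent if the state reached by $x[1..i]$ outputs $y_i$ for all $i\in[1,n]$.
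A \emph{Mealy machine} has outputs on transitions, and is consistent if the $i$-th transition taken on $x$ outputs $y_i$ for all $i\in[1,n]$.
For $X\in\{\DFA,\Moore,\Mealy\}$, let $\opt_X$ be the least number of states of a consistent machine of kind $X$.

\begin{problem}[ConDFA, ConMoore, ConMealy on a single run]
Given a run $(x,y)$ and an integer $m$, decide whether $\opt_X\le m$.
For an infinite binary word $\bx$, the problem \emph{over $\bx$} is the restriction to runs in which $x$ is a prefix of $\bx$.
\end{problem}
These problems belong to NP because $\opt_X\le n+1$.

It is convenient to describe a machine by saying which positions share a state.
Consider the following conditions on a partition $\sim$ of $[0,n]$.
\begin{itemize}
\item[(V1)] If $i\sim j$ and the two positions have the same next letter, then $i+1\sim j+1$ and $y_{i+1}=y_{j+1}$.
\item[(V2)] If $i\sim j$, then $y_i=y_j$.
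\end{itemize}
The partition is \emph{Mealy-valid} if it satisfies (V1), and \emph{DFA-valid} if it satisfies both conditions.
A consistent machine induces a valid partition.
Conversely, the classes of a valid partition form a consistent machine, with unused transitions chosen arbitrarily.
Hence $\opt_{\Mealy}$ and $\opt_{\DFA}$ are the least numbers of classes of such partitions.
Splitting each class of a Mealy-valid partition according to the labels gives a DFA-valid partition.
Furthermore, $\opt_{\Moore}$ is the minimum of $\opt_{\DFA}$ over the two choices of $y_0$.
Since a fresh initial state can be given either label, we have
\begin{equation}\label{eq:moore}
\opt_{\DFA}-1\le\opt_{\Moore}\le\opt_{\DFA}.
\end{equation}

An infinite word $\bx$ is \emph{efficient} if its prefix of length $n$ is computable in time polynomial in $n$.
It is \emph{periodic} if $\bx=uuu\cdots$ for some string $u$.
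Its \emph{recurrence function} $R(\ell)$ is the least length such that every factor of that length contains all factors of $\bx$ of length $\ell$.
The word is \emph{polynomially recurrent} if $R$ is bounded by a polynomial, and \emph{linearly recurrent} if $R(\ell)=O(\ell)$.
Fixed points of primitive substitutions are linearly recurrent \citep{DurandHS99}.

A word with at most $\ell$ factors of length $\ell$, for some $\ell$, is eventually periodic \citep{MorseH38}, and hence periodic if $R$ is finite.
A string with period $\pi$ has at most $\pi$ factors of length $\pi$.
Therefore, in a nonperiodic word with finite $R$,
\begin{equation}\label{eq:period}
\text{every factor with period $\pi$ is shorter than $R(\pi)$.}
\end{equation}

We reduce from two problems.
The first is graph $3$-colorability, which is NP-complete \citep{GareyJS76}.
The second is a gap version of satisfiability.
A \emph{3CNF-5 formula} is a CNF formula in which each clause has three literals on distinct variables and each variable occurs in exactly five clauses.

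\begin{problem}[Gap 3SAT-5]\label{prob:gap}
Given a 3CNF-5 formula with $N$ clauses, distinguish the case where it is satisfiable from the case where every assignment falsifies at least $\eta N$ clauses.
\end{problem}
This is NP-hard for some rational constant $\eta>0$ \citep[Proposition~2.1.2]{Feige98}, which we fix from now on.

\section{The reduction of Dumitru, Yoshinaka and Shinohara}

We recall the outline of the reduction of \citet{DumitruYS26}, as we borrow two of its ideas.
Following \citet{Zhang20}, it regards the state reached after the code of a vertex as the color of that vertex.
The code of an edge is accepted after one endpoint and rejected after the other, so adjacent vertices receive different colors.
Between the two codes stands a long block of $0$'s, the body.
Each color needs its own copy of the body, and these copies outweigh the states spent on codes.
Finally, the examples are joined into one string by still longer blocks of $0$'s.
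The labels on such a block require a chain of states that the machine can afford only once, so each block acts as a reset.

Section~\ref{sec:one} keeps the chain that uses up the budget of states.
There, however, only the last block can carry a positive label, so both the edge test and the reset must be replaced.
Section~\ref{sec:prescribed} keeps the long bodies that outweigh the codes.
There the string contains neither codes of our choice nor long blocks of $0$'s.

\section{Learning DFAs from a single run with one positive example}\label{sec:one}

This section treats runs with $y=0^n1$.
Let $G=(V,E)$ be a graph with $V=[1,\nu]$, and let $K\ge1$.
Put $H=(K+1)(\nu+1)+K$ and define
\[
\alpha_i=0^{(K+1)i}\,1,\qquad
\beta_i=0^{(K+1)i+1}\,1,\qquad
P=11\,\alpha_1\beta_1\cdots\alpha_\nu\beta_\nu\,0^H .
\]
For $i\in V$, write $P=P_iP'_i$, where $P_i$ ends with the block $\alpha_i$ and $P'_i$ begins with the block $\beta_i$.
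The \emph{tests} are the strings
\[
P_i\,0^{H-K}\,1\,0^{2H}\quad(i\in V)
\qquad\text{and}\qquad
P_i\,P'_j\,0^{H}\quad(\{i,j\}\in E,\ i<j).
\]
Every test ends with $0^{2H}$.
List the tests as $z_1,\dots,z_k$, let $Z=z_1\cdots z_k$, and set
\[
x=Z^2z_1^2\,Z^2z_2^2\cdots Z^2z_k^2\,Z^2\,P .
\]
The only positive prefix is $x$ itself.

The state reached after $P_i$ will be the color of $i$.
A vertex test limits the number of available colors.
An edge test splices two parts of $P$, so that a machine giving the endpoints the same color accepts too early.
The arrangement of the tests ensures that each of them is read from the same state as $P$.
It is in the spirit of the words of \citet{SauerS91}, which reduce the image size whenever some word does.

\begin{lemma}\label{lem:one}
If $G$ is $K$-colorable, then $\opt_{\DFA}\le H+3$.
If $\opt_{\Moore}\le H+3$, then $G$ is $(K+2)$-colorable.
\end{lemma}
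\begin{proof}
Let $\Phi\colon V\to[0,K-1]$ be a coloring.
Take the states $s,s',q_0,\dots,q_H$, where $s$ is initial and only $q_H$ accepts.
For $t<H$ and $i\in V$, put
\begin{gather*}
\delta(s,1)=s',\qquad \delta(s',1)=q_0,\qquad \delta(q_t,0)=q_{t+1},\\
\delta(q_{(K+1)i},1)=q_{\Phi(i)},\qquad \delta(q_{(K+1)i+1+\Phi(i)},1)=q_0 .
\end{gather*}
All other transitions lead to $s$.
The intervals $[(K+1)i,(K+1)i+K]$ are disjoint and lie below $H-K$, so $\delta$ is well defined.

From $s$, the string $P_i$ leads to $q_{\Phi(i)}$ and $P_i\beta_i$ leads to $q_0$.
Thus $P$ reaches $q_H$ at its last letter and not before.
The test for a vertex $i$ climbs to $q_{H-K+\Phi(i)}$, moves to $s$ on the letter $1$, and stays there.
In the test for an edge $\{i,j\}$, the block $\beta_j$ leads from $q_{\Phi(i)}$ to $s$, because $\Phi(i)\ne\Phi(j)$.
The rest of this test has no factor $11$ and ends with $0$, so it stays in $\{s,s'\}$ and ends in $s$.
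Every test therefore leads from $s$ to $s$ without visiting $q_H$, and the DFA is consistent.

Conversely, take a consistent Moore machine with at most $H+3$ states.
Let $q_0,\dots,q_H$ be the states at the last $H+1$ positions, so that $\delta(q_t,0)=q_{t+1}$.
No nonempty proper prefix of $x$ reaches $q_H$.
If $q_a=q_b$ with $a<b$, then $q_{H-(b-a)}=q_H$, which is impossible.
Hence the set $O$ of states outside this chain has at most two elements.

We claim that every occurrence of a test in the above factorization of $x$ ends in $O$.
Let $r_0,\dots,r_{2H}$ be the states along its final block $0^{2H}$.
None of $r_0,\dots,r_H$ lies on the chain, since $q_H$ would otherwise be reached within the block.
Two of these states coincide because $H+1>|O|$.
The remaining states of the block then repeat earlier ones, and so $r_{2H}\in O$.

For a test $z$, define a map $g_z\colon O\to O$ by $g_z(o)=\delta^*(o,z)$ if this state is in $O$, and $g_z(o)=o$ otherwise.
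By the claim, these maps describe the actual run between test boundaries after the first copy of $Z$.
If some $g_z$ is constant, then their composition along $Z$ is constant.
Otherwise they are all permutations of a two-element set, and the compositions along $Z^2$ and along each $z_i^2$ are the identity.
In both cases, all the displayed blocks $Z^2$ end in the same state $o$.
Consequently $P$ is read from $o$, and every test is read from $o$ at least once.

Put $\Phi(i)=\delta^*(o,P_i)$.
The test for $i$ shows that $\Phi(i)\notin\{q_K,\dots,q_H\}$, so $\Phi$ takes at most $K+2$ values.
If $\Phi(i)=\Phi(j)$ for an edge with $i<j$, then $\delta^*(o,P_iP'_j)=\delta^*(o,P)=q_H$.
The test for this edge would then reach $q_H$ at a proper prefix of $x$.
Hence $\Phi$ is a coloring.
\end{proof}

\begin{theorem}\label{thm:one}
Given a binary string $x$ and an integer $m$, it is NP-complete to decide whether some DFA with at most $m$ states accepts $x$ and rejects all its proper prefixes.
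Likewise, \Con{Moore} and \Con{Mealy} are NP-complete on binary runs whose only output $1$ is the last one.
\end{theorem}
\begin{proof}
Given a graph $G_0$, let $G$ consist of three copies of $G_0$ with all edges between different copies, and let $K=9$.
The chromatic number of $G$ is three times that of $G_0$.
It is at most $9$ if $G_0$ is $3$-colorable, and at least $12$ otherwise.
Lemma~\ref{lem:one} and \eqref{eq:moore} give the claims for DFAs and Moore machines, with $m=H+3$.

For Mealy machines, we have $\opt_{\Mealy}=\opt_{\DFA}-1$ on these runs.
Indeed, the last transition of a consistent Mealy machine is taken only once, and redirecting it to a new accepting state gives a consistent DFA.
Conversely, the last state of a consistent DFA is visited only once.
We may delete it, redirect its incoming transitions arbitrarily, and let the last transition of the run output $1$.
\end{proof}

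\section{Learning DFAs from the prefixes of a prescribed string}\label{sec:prescribed}

In this section the string $x$ is given to the reduction, which may choose only the labels.
We start from the labeling $y_i=x_{i+1}$, in which each position predicts its next letter.
Under this labeling, two equivalent positions have the same next letter, so their successors are equivalent too.
They can never separate again.
We call a position $i<n$ a \emph{flip} if $y_i\ne x_{i+1}$.
Flips allow us to decide which merges are possible.

\begin{exmpl}
Let $x=01101001$.
Without flips, $0\sim3$ would imply $1\sim4$ and $2\sim5$, contradicting $y_2=1$ and $y_5=0$.
If we flip position $5$, then all three pairs can be merged.
No further merge follows, since positions $2$ and $5$ have different next letters.
\end{exmpl}

A flip at a place where the input branches thus permits a merge.
A flip at a place where the input cannot branch forbids a merge, unless the other side is flipped too.
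We use flips of the first sort as exits, and flips of the second sort to write names.

\subsection{Admissible strings}

Fix an integer $d\ge2$.
A position $i\in[d,n-1]$ of $x$ is \emph{forced} if all positions in $[d,n-1]$ that are preceded by the same $d$ letters as $i$ have the same next letter.
We say that $x$ is \emph{$d$-admissible} if
\begin{itemize}
\item[(A1)] every factor with period $\pi$ is shorter than $d\pi^d$, and
\item[(A2)] any $d$ consecutive positions in $[d,n-1]$ include a forced one.
\end{itemize}

\begin{lemma}\label{lem:admissible}
Every cube-free binary string is $5$-admissible.
For every nonperiodic, polynomially recurrent binary word, there is a $d$ such that all its prefixes are $d$-admissible.
\end{lemma}
\begin{proof}
In a cube-free string, a factor with period $\pi$ is shorter than $3\pi$.
Positions preceded by $00$ or $11$ are forced.
Any six consecutive letters contain $00$ or $11$, so any five consecutive positions in $[5,n-1]$ include a forced one.

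For the second claim, (A1) follows from \eqref{eq:period} when $d$ is large.
In particular, there is a longest factor of the form $0^k$, where $k\ge1$, and it is always followed by $1$.
Thus (A2) holds if $d\ge R(k)$.
\end{proof}

We next find many factors that agree for a long time and then branch off one by one.
A \emph{$\Lambda$-spine} is a string $w$ together with integers $t_1<\dots<t_{26}=|w|-1$ such that $t_1\ge\Lambda$ and $t_{\tau+1}-t_\tau\ge\Lambda$ for all $\tau<26$.
Its \emph{branches} are
\[
f_0=w\qquad\text{and}\qquad f_\tau=w[1..t_\tau]\,\overline{w_{t_\tau+1}}\quad(\tau\in[1,26]),
\]
where the bar complements a letter.
An occurrence $f=x[a+1..a+|f|]$ \emph{occupies} the positions $[a,a+|f|]$.

\begin{lemma}\label{lem:spine}
For each $d$ there is a constant $c$ with the following property.
Given $\Lambda,s\ge1$ and a $d$-admissible string $x$ of length $n\ge s2^{c\Lambda}$, one can find in polynomial time a $\Lambda$-spine and $s$ occurrences of each of its branches, all occupying disjoint subsets of $[0,n-\Lambda-1]$.
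If $x$ is a prefix of a fixed nonperiodic, linearly recurrent word, then $n\ge cs\Lambda$ suffices, with $c$ depending on the word.
\end{lemma}
\begin{proof}
Call a string \emph{$A$-frequent} if it has at least $n/A$ occurrences in $x$.
Every frequency parameter below is an integer of size $2^{O(\Lambda)}$, so we may assume that $n$ is at least three times each of them.
Let $v$ be $A$-frequent.
We make three observations.

First, $|v|<d(2A)^d$.
Indeed, two occurrences of $v$ start at some distance $\pi\le2A$.
Together they span a factor with period $\pi$, to which (A1) applies.

Second, the more frequent of $v0$ and $v1$ is $3A$-frequent, since at most one occurrence of $v$ has no following letter.
We call passing to this extension a greedy step.

Third, with $D=d(4A)^d$, there is an extension $v'$ of $v$ such that both $v'0$ and $v'1$ are $4AD$-frequent.
To see this, take $D$ greedy steps.
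By the first observation the result is not $2A$-frequent, so some step loses at least $n/(2AD)$ occurrences.
At that step, the less frequent extension has at least $n/(2AD)-1\ge n/(4AD)$ occurrences.

Start with the empty string and perform $26$ rounds.
In round $\tau$, take $\Lambda$ greedy steps, apply the third observation, set $t_\tau=|v'|$, and continue with $v'0$.
The final string is a $\Lambda$-spine.
Each round replaces $A$ by at most $(3^\Lambda A)^{O(d)}$.
Hence every branch has length $2^{O(\Lambda)}$ and at least $n/2^{O(\Lambda)}$ occurrences.
Now select the $27s$ occurrences one at a time.
Each selected occurrence excludes at most $2|w|+1$ occurrences of any branch, and at most $\Lambda+1$ occurrences of a branch end too late.
The selection therefore succeeds if $c$ is large enough.

For the last claim, suppose that $R(\ell)\le\kappa\ell$ for an integer $\kappa$.
The first two occurrences of a nonempty factor $v$ start at a distance $\pi\le\kappa|v|$.
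Extend them to the right for as long as they agree.
By \eqref{eq:period}, this stops at a string $v'$ with $|v'|<\kappa^2|v|$, and both $v'0$ and $v'1$ are factors.
Perform the $26$ rounds with this step in place of the third observation, and with arbitrary extensions to longer factors in place of the greedy steps.
This yields a spine of length $O(\Lambda)$ and inspects only a prefix of length $O(\Lambda)$.
Every window of $\kappa|w|$ letters contains every branch, so $27s$ windows separated by single letters supply the occurrences.
\end{proof}

\subsection{NP-hardness of the decision problem}

Let $\varphi$ be a 3CNF-5 formula with $N$ clauses.
Its variables and clauses are called \emph{items}.
The \emph{options} of a variable are its two literals, and those of a clause are the three literals in it.
A clause shares variables with at most $12$ other clauses.
We can therefore greedily give each clause $C$ a color $\tau(C)\in[1,13]$ such that clauses sharing a variable have different colors.
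A variable is given all $13$ colors.

Suppose that each item chooses an option, and that items choosing the same literal must have no color in common.
This is possible exactly when $\varphi$ is satisfiable: a variable chooses its false literal, and a clause chooses a true one.
Encodings of this sort are familiar from interval scheduling \citep{Spieksma99}.
We shall express the choices as merges of positions.

\paragraph{Strands.}
We introduce the following \emph{strands}, each with a \emph{type} in $[0,26]$.
\begin{itemize}
\item For each item $I$ and each color $\tau$ of $I$, there is a \emph{short} strand $(I,\tau)$ of type $\tau$.
\item For each item $I$ and each option $\lambda$ of $I$, there is a \emph{long} strand $(I,\lambda)$.
If $I$ is a clause, its type is $13+\tau(I)$.
If $I$ is a variable, its type is $0$, and we call it the \emph{anchor} of $\lambda$.
\end{itemize}
There are $3N/5$ variables, and thus $13N$ strands.
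The long strands with a given literal have distinct types, and exactly one of them is an anchor.

A \emph{name} is a pair $(k,\omega)$, where $k\in[0,3]$ and $\omega$ is a strand, an item, a literal or the special symbol $\mathsf{end}$.
Encode the names by distinct binary strings of a common length $b=O(\log N)$, all beginning with $1$.
Put
\[
S=d(b+1),\qquad L=d\lceil 700S/\eta\rceil,\qquad \Lambda=3(S+L),\qquad \Delta=70NS .
\]
Let $x$ be $d$-admissible and long enough for Lemma~\ref{lem:spine} with $s=13N$.
Since $\Lambda=O(\log N)$, a length polynomial in $N$ suffices.
Assign to each strand of type $\tau$ its own occurrence of $f_\tau$.
If this occupies $[a,a+|f_\tau|]$, then $a+t$ is the position of the strand at \emph{depth} $t$.
For $\tau\ge1$, the position at depth $t_\tau$ is its \emph{exit}.

\paragraph{Labels.}
A \emph{slot} is an interval of $S$ positions.
Table~\ref{tab:layout} places three slots on each short strand and four on each long strand, and specifies their names.
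The ranges of depths between slots are called \emph{zones}.
One further slot, $[n-S,n-1]$, has the name $(0,\mathsf{end})$.
The slots are disjoint and contain no exit.

\begin{table}[tbp]
\centering
\begin{tabular}{llll}
\hline
Part & Depths & Short strand $\sigma=(I,\tau)$ & Long strand $\sigma=(I,\lambda)$\\
\hline
slot 0 & $[0,\,S-1]$ & $(0,\sigma)$ & $(0,\sigma)$\\
zone 0 & $[S,\,S+L-1]$ & & \\
slot 1 & $[S+L,\,2S+L-1]$ & $(1,I)$ & $(1,\sigma)$\\
zone 1 & $[2S+L,\,2S+2L-1]$ & & \\
slot 2 & $[2S+2L,\,3S+2L-1]$ & $(2,I)$ & $(2,I)$\\
zone 2 & $[3S+2L,\,t_{13}]$ & exits in this zone & \\
slot 3 & $[t_{13}+1,\,t_{13}+S]$ & no slot & $(3,\lambda)$\\
\hline
\end{tabular}
\caption{Layout of a strand and the names of its slots. The first $L$ depths of zone 2 are less than $\Lambda$, so they precede all exits.}
\label{tab:layout}
\end{table}

To write the name of a slot, skip its first $d$ positions.
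By (A2), the remaining $db$ positions include at least $b$ forced ones.
For $j\in[1,b]$, the $j$-th of these is a flip exactly when the $j$-th bit of the name is $1$.
In addition, every exit is a flip.
There are no other flips, and $y_n=0$.
This defines $y$.
For each $k$, the bits of slot $k$ lie at the same depths on all strands having this slot, because the preceding $d$ letters are always taken from $w$.

To save states, a machine should bundle the short strands of each item in zone 0, attach the bundle to one long strand of that item in zone 1, and merge all long strands of each literal in zone 2.
Two strands of the same type cannot be merged, since they have the same exit and could not separate there.

\paragraph{Counted positions.}
A position outside the slots is \emph{plain} if the first flip at or after it exists and lies in a slot with a name $(0,\omega)$.
The positions of all strands in zones 0 and 1, and those of the long strands in zone 2, are \emph{inner}.
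Plain and inner positions are called \emph{counted}.
A counted position is not a flip, and the first flip after it is the first bit of the name in the next slot.
Every uncounted position is $n$, or lies in a slot, or lies on a non-anchor strand after its last slot and not after its exit.

The following lemma excludes all unintended merges among counted positions.

\begin{lemma}\label{lem:rigid}
In a DFA-valid partition, two distinct counted positions can be equivalent only if both are inner, they have the same depth, and their next slots have the same name.
\end{lemma}
\begin{proof}
Let $i\sim j$ be counted.
Let $g$ be least such that $i+g$ or $j+g$ is a flip, say $i+g$.
We have $g\ge d$, because each slot begins with $d$ unflipped positions.
Equivalent unflipped positions have the same next letter by (V2), and so have equivalent successors by (V1).
It follows that $i+g\sim j+g$, and that these positions are preceded by the same $d$ letters.
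Since $i+g$ is forced, $j+g$ is forced and has the same next letter.
The labels agree, so $j+g$ is a flip as well.
Both positions thus carry the first bit of a name.

Now advance through the two slots in parallel until $b$ forced positions have been read.
We maintain that the current positions are equivalent and are preceded by the same $d$ letters.
Either both are forced or neither is.
If both are forced, they have the same next letter and the same label, so they carry the same bit.
If neither is forced, neither is a flip, and again the next letters agree.
In both cases (V1) preserves the invariant.
Hence the two names are equal.

A name $(0,\omega)$ occurs in only one slot, so in that case $i+g=j+g$ and $i=j$.
Otherwise the name is $(k,\omega)$ with $k\ge1$, and both positions are inner.
The first bit of slot $k$ has the same depth on both strands, so $i$ and $j$ have the same depth.
\end{proof}

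Let $b_0$ be the number of items plus the number of long strands, let $b_1$ be the number of long strands, and let $b_2$ be the number of literals.
Consider a DFA-valid partition.
For a depth $t$ in zone $k$, write $b_k+e_t$ for the number of classes that contain an inner position of depth $t$.
We call $e_t$ the \emph{excess} at $t$.

The excess is nonnegative.
In zones 0 and 2, this follows from Lemma~\ref{lem:rigid} by counting the names in the next slot.
In zone 1, the long strands are pairwise inequivalent.
For strands of different items, this follows from slot 2.
Two long strands of one item that were equivalent in zone 1 would, by (V1), still be equivalent at the start of zone 2, contrary to their different names in slot 3.

An inner position at depth $t$ has label $w_{t+1}$.
For $a\in\{0,1\}$, define
\[
\mu_a=\#\{\text{plain positions with label }a\}+\sum_{k=0}^{2}b_k\cdot\#\{t\text{ in zone }k\mid w_{t+1}=a\}.
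\]
By Lemma~\ref{lem:rigid}, the number of classes containing a counted position with label $a$ is exactly
\begin{equation}\label{eq:count}
\mu_a+\sum_{t\colon w_{t+1}=a}e_t ,
\end{equation}
where $t$ ranges over the three zones.
Finally, set
\[
m_{\DFA}=m_{\Moore}=\mu_0+\mu_1+\Delta,\qquad m_{\Mealy}=\max\{\mu_0,\mu_1\}+\Delta .
\]
The labels and these thresholds are computable in polynomial time from $\varphi$ and $x$.

\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, then $\opt_X\le m_X$ for each $X\in\{\DFA,\Moore,\Mealy\}$.
\end{lemma}
\begin{proof}
Fix a satisfying assignment.
Let $\lambda(I)$ be the false literal of $I$ if $I$ is a variable, and a true literal of $I$ if $I$ is a clause.
We arrange the strands in groups, which start as singletons and become coarser as the depth grows.
From the start of zone 0, the short strands of each item form one group.
From the start of zone 1, the group of $I$ is joined with the long strand $(I,\lambda(I))$.
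From the start of zone 2, the groups of all long strands with the same literal are joined.

Each final group contains one anchor, and its strands have distinct types.
Indeed, its short strands come either from one variable or from clauses sharing a literal.

Call the position of a strand at depth $t\ge S$ \emph{active} if it is not after the exit, or, for an anchor, if $t\le t_{26}$.
Make two active positions equivalent if they have the same depth and their strands are in the same group at that depth.
All other positions are singletons.

Outside the slots, an active position at depth $t$ has label $w_{t+1}$.
This includes the exits, where the next letter is complemented and the label is flipped.
Within a slot, the active members of a group have the same name, by Table~\ref{tab:layout}.
Thus (V2) holds.
Suppose that two distinct equivalent positions have the same next letter.
Their strands have different types, so at most one of the positions is an exit.
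If one were, the next letters would differ.
Hence neither is an exit, and their depth is less than $t_{26}$ because they are not both on anchors.
Both successors are then active and in the same group, which gives (V1).
The partition is DFA-valid, and all its excesses are zero.

Call a class \emph{special} if it contains a slot position, an exit, or $n$.
There are at most $(52N+1)S+13N+1\le\Delta$ special classes.
Every other class contains a counted position.
Indeed, an uncounted member of such a class lies between the last slot and the exit of its strand, and is therefore equivalent to an inner or plain position of an anchor.
By \eqref{eq:count}, at most $\mu_a$ nonspecial classes have label $a$.
This proves the bound for DFAs, and \eqref{eq:moore} gives it for Moore machines.

A nonspecial class with label $a$ contains no flip, so all its members have next letter $a$.
Merging one such class with label $0$ and one with label $1$ preserves (V1).
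After merging as many disjoint pairs as possible, we obtain a Mealy-valid partition with at most $\max\{\mu_0,\mu_1\}+\Delta$ classes.
\end{proof}

\begin{lemma}\label{lem:no}
If every assignment falsifies at least $\eta N$ clauses of $\varphi$, then $\opt_X\ge m_X+\Delta$ for each $X\in\{\DFA,\Moore,\Mealy\}$.
\end{lemma}
\begin{proof}
Take a DFA-valid partition.
For $k=0,1,2$, let $r_k$ be any of the first $L$ depths of zone $k$.
We first show that
\begin{equation}\label{eq:excess}
e_{r_0}+e_{r_1}+e_{r_2}\ge\eta N/5 .
\end{equation}
All strands follow $w$ up to depth $r_2$, so by (V1) strands equivalent at an earlier depth remain equivalent up to $r_2$.

Call an item \emph{good} if its short strands lie in one class at depth $r_0$, and their class at depth $r_1$ contains a long strand.
An item failing the first condition splits the strands with the name $(1,I)$ into at least two classes.
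There are thus at most $e_{r_0}$ such items.
An item failing only the second condition gives a class without a long strand at depth $r_1$.
These classes are distinct for distinct items by Lemma~\ref{lem:rigid}, so there are at most $e_{r_1}$ such items.
For a good item $I$, the same lemma shows that the long strand in question is $(I,\lambda(I))$ for some option $\lambda(I)$.

Call a literal \emph{good} if its long strands lie in one class at depth $r_2$.
At most $e_{r_2}$ literals are not good.

For each good variable $\xi$, make $\lambda(\xi)$ false, and assign the other variables arbitrarily.
Let $C$ be a good clause whose variables and literals are all good, and suppose that $\lambda=\lambda(C)$ is false.
Then $\lambda=\lambda(\xi)$ for the variable $\xi$ of $\lambda$.
At depth $r_2$ we have the chain of equivalences
\[
(C,\tau(C))\sim(C,\lambda)\sim(\xi,\lambda)\sim(\xi,\tau(C)).
\]
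The first and last strands are different occurrences of the same string $f_{\tau(C)}$.
By (V1), their last positions are equivalent.
These are distinct plain positions, contradicting Lemma~\ref{lem:rigid}.
So $C$ is satisfied.
Each item or literal that is not good affects at most five clauses, and \eqref{eq:excess} follows.

Fix $a\in\{0,1\}$.
By (A1) with $\pi=1$, any $d$ consecutive letters of $w$ include $a$.
Thus at least $L/d$ of the first $L$ depths $t$ of each zone satisfy $w_{t+1}=a$.
Form $L/d$ disjoint triples $(r_0,r_1,r_2)$ from these depths and sum \eqref{eq:excess} over them.
By \eqref{eq:count}, the number of classes with label $a$ is at least
\[
\mu_a+\frac{L}{d}\cdot\frac{\eta N}{5}\ge\mu_a+140NS=\mu_a+2\Delta .
\]
Hence $\opt_{\DFA}\ge\mu_0+\mu_1+4\Delta$, which by \eqref{eq:moore} also settles the Moore case.

Splitting a Mealy-valid partition by labels gives a DFA-valid one, and each original class yields at most one class with label $a$.
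Therefore $\opt_{\Mealy}\ge\mu_a+2\Delta$ for both values of $a$.
\end{proof}

\begin{theorem}\label{thm:prescribed}
Fix $d\ge2$ and $X\in\{\DFA,\Moore,\Mealy\}$.
There are a polynomial $q$ and a polynomial-time algorithm that, given a CNF formula $\psi$ and any $d$-admissible binary string $x$ with $|x|\ge q(|\psi|)$, outputs binary labels $y$ and an integer $m$ such that $\psi$ is satisfiable if and only if $\opt_X\le m$.

In particular, \Con{DFA}, \Con{Moore} and \Con{Mealy} are NP-complete over every efficient binary word that is cube-free, and over every efficient binary word that is nonperiodic and polynomially recurrent.
\end{theorem}
\begin{proof}
Reduce $\psi$ to an instance $\varphi$ of Problem~\ref{prob:gap}, and apply Lemmas~\ref{lem:yes} and~\ref{lem:no}.
The required length of $x$ is $13N\cdot2^{c\Lambda}=N^{O(1)}$.
For the second statement, compute a prefix of this length and use Lemma~\ref{lem:admissible}.
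\end{proof}

The Thue--Morse and Fibonacci words are covered, as nonperiodic fixed points of primitive substitutions.
So is the Kolakoski word, with its two letters renamed $0$ and $1$, because it is cube-free \citep{Carpi94}.

\subsection{Inapproximability}

For a linearly recurrent word, the strands fill a constant fraction of the string.
The additive gap $\Delta$ then becomes a constant ratio.

\begin{theorem}\label{thm:apx}
Let $\bx$ be an efficient, nonperiodic, linearly recurrent binary word.
There is an $\epsilon>0$ such that approximating $\opt_X$ over $\bx$ within $1+\epsilon$ is NP-hard for each $X\in\{\DFA,\Moore,\Mealy\}$.
\end{theorem}
\begin{proof}
By the last part of Lemma~\ref{lem:spine}, the reduction can use a prefix of length $n=O(N\Lambda)=O(\Delta)$.
The sum $\mu_0+\mu_1$ is at most the number of counted positions, so $m_X\le n+\Delta=O(\Delta)$.
By Lemmas~\ref{lem:yes} and~\ref{lem:no}, it is NP-hard to distinguish $\opt_X\le m_X$ from $\opt_X\ge m_X+\Delta$.
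The ratio of these bounds is $1+\Omega(1)$.
\end{proof}

\section{Learning DFAs from the prefixes of a periodic string}\label{sec:periodic}

This section shows that periodic words are true exceptions to Theorem~\ref{thm:apx}.
Fix $\bx=uuu\cdots$ with $p=|u|$ as small as possible.
The \emph{phase} of a position is its residue modulo $p$.
Since the $p$ rotations of $u$ are distinct, positions preceded by the same $p$ letters have the same phase.
A Moore instance reduces to two DFA instances, one for each value of $y_0$.
We therefore let $X\in\{\DFA,\Mealy\}$, and ``valid'' means $X$-valid.

For positions $i<j$ of the same phase, the \emph{lasso} $(i,j)$ is the partition generated by the pairs $(h,h+j-i)$ with $i\le h\le n-(j-i)$.
It has $j$ classes.
Let $r$ be the least $j$ such that some lasso $(i,j)$ is valid, or $r=n+1$ if there is none.
This number is computable in polynomial time.

If a valid partition has $i\sim j$ for such a pair, then by (V1) the lasso $(i,j)$ refines it and is itself valid.
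Hence the members of any class that lie below $r$ have distinct phases.
It follows that
\begin{equation}\label{eq:lasso}
r/p\le\opt_X\le r .
\end{equation}

Let $B>p$ be a multiple of $p$, and let $k=\lfloor r/B\rfloor$.
Cut $[0,kB-1]$ into $k$ \emph{segments} of $B$ consecutive positions.
All segments start in phase $0$, so a segment is described by its $B$ labels.
A collection of segments is thus described by a vector $v\in\mathbb{N}^{2^B}$ of multiplicities, whose sum we denote by $|v|$.

A \emph{packing} of a collection is a partition of the disjoint union of its segments such that the last position of each segment is a singleton, (V1) holds for the other positions, and (V2) holds if $X=\DFA$.
Let $F(v)$ be the least number of classes of a packing.
Disjoint unions of packings are packings, and deleting segments from a packing leaves a packing.

\begin{lemma}\label{lem:packing}
Let $v$ describe the $k$ segments of the run.
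A packing of them with $m$ classes gives, in polynomial time, a consistent machine with at most $m+B$ states.
Moreover, $F(v)\le(1+p^3/B)\,\opt_X$.
\end{lemma}
\begin{proof}
The definition of $r$ gives a consistent machine with states $0,\dots,r-1$, in which the run uses at most one transition out of each state.
Identify these states according to the packing, leaving the fewer than $B$ states outside the segments alone.
The conditions on a packing ensure that the used transitions and the outputs remain well defined.
This proves the first claim.

For the second, restrict an optimal valid partition to $[0,kB-1]$, and write $[i]$ for the class of $i$.
Mark every class that contains one of the last $p$ positions of a segment.
Let $a(i)$ be the largest position $a\le i$ whose class is unmarked, or $0$ if there is none.
Partition the positions by their \emph{signatures}
\[
\bigl([a(i)],\ x[a(i)+1..i]\bigr).
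\]
By (V1), this refines the original partition.
Unmarked classes are not split.
Each of the at most $pk$ marked classes has at most $p$ members.
By \eqref{eq:lasso}, the number of classes is therefore at most $\opt_X+p^2k\le(1+p^3/B)\,\opt_X$.

It remains to check that this is a packing.
If $i$ is last in its segment, the string in its signature has length at least $p$.
A position with the same signature has the same phase and the same original class, and hence equals $i$.
Next, let $i$ and $j$ be other positions with equal signatures and equal next letters.
Their successors have the same label and the same original class.
If this class is unmarked, both new signatures consist of that class and the empty string.
If it is marked, both old signatures are extended by the same letter.
Thus (V1) holds, and (V2) is inherited when required.
\end{proof}

\begin{theorem}\label{thm:periodic}
For every periodic binary word $\bx$, every $\epsilon>0$ and every $X\in\{\DFA,\Moore,\Mealy\}$, there is a polynomial-time algorithm that, given a run over $\bx$, returns a consistent machine with at most $(1+\epsilon)\,\opt_X$ states.
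\end{theorem}
\begin{proof}
Assume $\epsilon\le1$.
Choose $B\ge3p^3/\epsilon$ and put $\theta=\epsilon/(6p)$.
Since $F(v)\le B|v|$, the points $(v/|v|,F(v)/|v|)$ with $v\ne0$ form a bounded set in a space of fixed dimension.
Hence there is a finite set $\Gamma$ of nonzero vectors such that every $v\ne0$ has some $g\in\Gamma$ with
\[
\Bigl\|\frac{v}{|v|}-\frac{g}{|g|}\Bigr\|_1\le\theta
\qquad\text{and}\qquad
\frac{F(g)}{|g|}\le\frac{F(v)}{|v|}+\theta .
\]
The algorithm stores $\Gamma$ and an optimal packing for each of its members.
This finite table depends only on $u$, $\epsilon$ and $X$.
Let $c=B+B\max_{g\in\Gamma}|g|$.

The algorithm first tries all machines with at most $3c/\epsilon$ states, and returns a smallest consistent one if there is any.
Otherwise $c\le(\epsilon/3)\,\opt_X$, and $k\ge1$ by \eqref{eq:lasso}.
Let $v$ describe the segments of the run.
For each $g\in\Gamma$, take $h=\lfloor k/|g|\rfloor$ copies of the stored packing, delete the surplus segments, and add the missing segments with all their positions as singletons.
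Convert the best resulting packing into a machine by Lemma~\ref{lem:packing}.

For a vector $g$ that approximates $v$ as above, at most $\|v-hg\|_1\le\theta k+|g|$ segments are missing.
Using $kB\le r\le p\cdot\opt_X$, we bound the number of states by
\[
hF(g)+B(\theta k+|g|)+B\le F(v)+2\theta kB+c
\le\Bigl(1+\frac{p^3}{B}+2\theta p+\frac{\epsilon}{3}\Bigr)\opt_X .
\]
This is at most $(1+\epsilon)\,\opt_X$.
\end{proof}

Theorems~\ref{thm:apx} and~\ref{thm:periodic} together give the dichotomy.

\begin{corollary}
Assume $\mathrm{P}\ne\mathrm{NP}$.
Let $\bx$ be an efficient, linearly recurrent binary word and let $X\in\{\DFA,\Moore,\Mealy\}$.
Then $\opt_X$ over $\bx$ has a polynomial-time $(1+\epsilon)$-approximation for every $\epsilon>0$ if and only if $\bx$ is periodic.
\end{corollary}

\section{Conclusion and future work}

We have shown that each half of a single binary run is enough to make machine identification NP-complete.
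The input suffices when the output is a single final $1$.
The output suffices when the input is an arbitrary long cube-free string, or a prefix of an efficient, nonperiodic, polynomially recurrent word.
Among efficient linearly recurrent words, exactly the periodic ones allow arbitrarily good approximation, unless $\mathrm{P}=\mathrm{NP}$.

Our arguments leave three questions.
The first is whether the optimum over a fixed periodic word can be computed exactly in polynomial time.
The second is whether (A2) can be dropped from Theorem~\ref{thm:prescribed}.
Our proof needs forced positions to write names, and without them the strands could merge with unrelated parts of the run.
The third is whether any constant approximation ratio is achievable over the Thue--Morse or the Fibonacci word.

\end{document}
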